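\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hd}{\mathcal{H}}
\newcommand{\Cinf}{\mathcal{C}_\infty}

\title{Stationary Gaussian Markov Processes\\ of Infinite Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which ergodic stationary Gaussian Markov processes are equivalent to the sequence of all derivatives,
\[
Z(t)=(Y(t),Y'(t),Y''(t),\ldots),
\]
of a smooth stationary Gaussian process $Y$ in some $\R^d$. They are exactly those which have finite multiplicity $m$ and whose differentiable observables are dense. A generic choice of $2m+1$ smooth observables then serves as $Y$, and $m+1$ suffice if the spectrum is absolutely continuous. The number $m+1$ is sharp: for a purely nondeterministic process, $d=m$ forces the transfer matrix to be the inverse of an entire function of zero exponential type. For $d=1$ we list all the nondeterministic solutions.
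\end{abstract}

\section{Introduction}

We show that, under two plainly necessary conditions, the whole state of an ergodic stationary Gaussian Markov process can be read off from the derivatives at one instant of finitely many observables. Brown, Ernst, Shepp and Wolpert \cite{BESW} describe the class $\mathcal C_k$ of scalar processes which become Markov when $k$ derivatives are adjoined. They end by raising the cases of infinite $k$ and of vector valued $Y$, and we take up both at once. Call a stationary Gaussian process $Y$ in $\R^d$ \emph{smooth} if it has mean square derivatives of all orders. Write $Y\in\Cinf$ if, in addition, $Z(t)=(Y^{(n)}(t))_{n\ge0}$ is Markov.

All processes are real, centered, nonzero and mean square continuous. We describe a stationary Gaussian process $X$, with state of any dimension, by the closed linear span $J$ of its coordinates at time $0$. We assume that $J$ is separable and call its elements \emph{observables}. Let $U_t$ be the time shift and $D$ its generator. Let $H^-$, $H^+$ and $H$ be the closed spans of the $U_tJ$ for $t\le0$, $t\ge0$ and $t\in\R$. Then $X$ is Markov exactly when the projection of $H^+$ on $H^-$ lies in $J$.

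The \emph{multiplicity} $m$ is the least number of elements of $H$ whose shifts span $H$. The process is ergodic when its spectral measures have no atoms. It is \emph{purely nondeterministic} when $\bigcap_tU_tH^-=\{0\}$. In that case the spectrum is absolutely continuous, and $H^-$ is spanned by the past increments of an $m$-dimensional Brownian motion, the innovation.

Let $J_N=J\cap\operatorname{dom}D^N$, with norm $\|v\|_N=\|(1-D)^Nv\|$. The smooth observables form the Fr\'echet space $J_\infty=\bigcap_NJ_N$. Given $v_1,\ldots,v_d\in J_\infty$, put $Y_i(t)=U_tv_i$. We say that $X$ \emph{is the derivative process of} $Y$ if the variables $D^nv_i$ span a dense subspace of $J$. Then $X(t)$ and $Z(t)$ generate the same $\sigma$-field, and necessarily $d\ge m$.

There are three cases. The last is the main result.

\medskip\noindent
(i) \emph{One coordinate.} Given positive numbers $a_n$, define polynomials by
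\begin{equation}\label{rec}
p_{-1}=0,\qquad p_0=1,\qquad p_{n+1}(s)=p_{n-1}(s)+a_n\,s\,p_n(s).
\end{equation}
We have $|p_n(s)|\le\prod_j(1+a_j|s|)$. So if $\sum a_n<\infty$, then $p_{2n}$ and $p_{2n+1}$ converge locally uniformly to an even entire function $A$ and an odd one $B$.

\begin{theorem}\label{one}
A smooth scalar process which is deterministic $(H^-=H)$ is in $\Cinf$ if and only if polynomials are dense in $L^2$ of its spectral measure. The other scalar members of $\Cinf$ correspond one to one to the pairs formed by a summable positive sequence $(a_n)_{n\ge0}$ and a number $\gamma>0$. The spectral density is
\[
f(x)=\frac1{2\pi|E(ix)|^2},\qquad E=\frac{\gamma A+B}{\sqrt{2\gamma}} .
\]
The processes $V_n=p_n(D)Y$ satisfy, in mean square, an It\^o system whose noise enters at $n=\infty$:
\[
a_n\,dV_n=(V_{n+1}-V_{n-1})\,dt,\qquad
\lim_n\int_0^t(\gamma V_{2n}+V_{2n+1})\,du=\sqrt{2\gamma}\,W(t).
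\]
\end{theorem}

\noindent
(ii) \emph{As many coordinates as noises.} The polynomial which describes a member of $\mathcal C_k$ survives as an entire function.

\begin{theorem}\label{two}
Let $Y$ be smooth and purely nondeterministic, with $d=m$. Write $Y(t)=\int_{-\infty}^tg(t-u)\,dW(u)$, where $W$ is the innovation, and let $G$ be the Laplace transform of the matrix $g$. Then $Y\in\Cinf$ if and only if there are real matrix polynomials $P_k$ with
\begin{equation}\label{crit}
\int_\R\|P_k(ix)G(ix)-I\|^2\frac{dx}{1+x^2}\longrightarrow0 .
\end{equation}
In that case $G^{-1}$ extends to an entire function $E$ of zero exponential type, and the transfer function of every observable is meromorphic in $\C$.
\end{theorem}

\noindent
(iii) \emph{More coordinates than noises.} Here the analytic restrictions disappear.

\begin{theorem}\label{three}
An ergodic stationary Gaussian Markov process $X$ is the derivative process of a smooth process in some $\R^d$ if and only if
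\begin{enumerate}
\item[(a)] its multiplicity $m$ is finite, and
\item[(b)] the space $J_1$ of differentiable observables is dense in $J$.
\end{enumerate}
Suppose that (a) and (b) hold. Let $d\ge m+1$ if the spectrum is absolutely continuous, and $d\ge2m+1$ otherwise. Then $X$ is the derivative process of $(U_tv_1,\ldots,U_tv_d)$ for every $v$ in a dense $G_\delta$ subset of $J_\infty^d$.
\end{theorem}

For each $m$ we give a purely nondeterministic example which needs $m+1$ coordinates, and an ergodic one which needs at least $2m$. Two further facts from Section \ref{ex} show how different $d=2$ is from $d=1$. First, $\Cinf$ contains a planar process whose values at times $t\le0$ are independent of those at times $t\ge1$. Second, \emph{every} smooth purely nondeterministic scalar process is the first coordinate of a planar member of $\Cinf$ with the same filtration. So the case $k=\infty$ need not degenerate, as \cite{BESW} suggests it does.

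The finite order theory goes back to Doob \cite{Doob}. Levinson and McKean \cite{LM} showed that a purely nondeterministic scalar process is Markov given its germ at $0$ exactly when $1/f$ is entire of zero type. They also studied when the derivatives generate the germ. That is a problem on the density of polynomials; see \cite{Bar,BS,DM}. Theorems \ref{one} and \ref{two} are close to this work and to the classical theory of moment problems with maximal indeterminacy \cite{Akh,Krein}. We prove them because the proofs are short and they show that Theorem \ref{three} is sharp.

Theorem \ref{three} appears to be new. For matrix moment problems that are not maximally indeterminate, the possible deficiency indices are known \cite{Dyu}, whereas we prescribe the whole process. The closest results we know are the theorems of Abuzyarova \cite{Abu} and Khabibullin \cite{Kha} that certain modules of scalar holomorphic functions have two generators. The form of the statement recalls the embedding theorem of Takens \cite{Tak}, but our state is infinite dimensional and the count depends only on $m$.

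\section{The case $d=1$}

We use two classical facts.

First, let $W$ be a Brownian motion in $\R^m$. Identify $\int_{-\infty}^0\phi(-u)\cdot dW(u)$ with the Laplace transform of $\phi$, its \emph{transfer function}. This lies in the Hardy space $\Hd^2_m$ of $\C^m$-valued functions on $\operatorname{Re}s>0$. The operator $D$ becomes multiplication by $s$, and prediction from the past of $W$ becomes the left shift of $\phi$. So a subspace $J$ which is invariant under left shifts defines a Markov process, and the converse holds when $W$ is the innovation. By the Beurling--Lax theorem, the invariant subspaces are
\[
\Hd^2_m\ominus\Theta\Hd^2_r,\qquad 0\le r\le m,
\]
where $\Theta$ is inner, that is, bounded and analytic with isometric boundary values. Real variables correspond to \emph{real} functions, those with $h(\bar s)=\overline{h(s)}$. We complexify freely. All the subspaces we meet are stable under this conjugation. Hence $\Theta$ can be taken real, and statements about density pass to real parts.

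Second, let $w\ge0$ have moments of all orders, with $\int\log w\,dx/(1+x^2)>-\infty$. By theorems of Krein and M.~Riesz \cite{Akh}, for each $\epsilon>0$ there is $C_\epsilon$ such that all polynomials $q$ satisfy
\begin{equation}\label{riesz}
|q(s)|^2\le C_\epsilon e^{\epsilon|s|}\int_\R|q(ix)|^2w(x)\,dx,\qquad s\in\C.
\end{equation}

\begin{proof}[Proof of Theorem \ref{one}]
Let $J$ be the closed span of the $Y^{(n)}(0)$. If $Y$ is deterministic, then $H^-=H^+=H$ and the Markov property says that $J=H$. This is the first assertion.

Let $Y\in\Cinf$ be nondeterministic. Its spectral measure is $f\,dx+\mu_s$, with $\mu_s$ singular and $\log f/(1+x^2)$ integrable, and $L^2(\mu_s)\subset H^-\cap H^+=J$. By \eqref{riesz}, polynomials which tend to $0$ in $L^2(f\,dx)$ tend to $0$ everywhere. Hence $\mu_s=0$, and $Y$ is purely nondeterministic. Let $G$ be the transfer function of $Y(0)$ with respect to the innovation.

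Orthonormalize the derivatives to get $e_0,e_1,\ldots$. Since $D$ is skew-symmetric, $De_n=c_{n+1}e_{n+1}-c_ne_{n-1}$, with $c_0=0$ and the other $c_n$ positive. Define $a_0=1/\operatorname{Var}Y(0)$ and $a_na_{n+1}=c_{n+1}^{-2}$. Then $e_n=\sqrt{a_n}\,p_n(D)Y(0)$. Bessel's inequality gives $\sum a_np_n(1)^2G(1)^2\le1/2$. As $G(1)\ne0$ and $p_n(1)\ge\min(1,a_0)$, we get $\sum a_n<\infty$.

Summing the recursion \eqref{rec} gives
\begin{equation}\label{cd}
(s+t)\sum_{n=0}^Na_np_n(s)p_n(t)=p_{N+1}(s)p_N(t)+p_N(s)p_{N+1}(t).
\end{equation}
So for $s,t>0$ the reproducing kernel of $J$ is
\[
G(s)G(t)\,\frac{A(s)B(t)+B(s)A(t)}{s+t}.
\]
By the Markov property it also equals $(1-\Theta(s)\Theta(t))/(s+t)$, with $\Theta$ inner or zero. Put $E=1/G$ and $E_*=\Theta/G$. Then
\begin{equation}\label{AB}
E(s)E(t)-E_*(s)E_*(t)=A(s)B(t)+B(s)A(t).
\end{equation}
Thus the symmetric tensor product of $E+E_*$ and $E-E_*$ is twice that of $A$ and $B$. The two factors must be $\lambda A$ and $2B/\lambda$, in some order, for a real $\lambda$. Up to sign, $E$ therefore has the stated form, with $\gamma=\lambda^2/2$.

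Conversely, let $(a_n)$ and $\gamma$ be given. Define $E$ as in the theorem and put $E_*(s)=E(-s)$, so that \eqref{AB} holds. By \eqref{cd},
\[
|E(s)|^2-|E_*(s)|^2=2\operatorname{Re}s\sum_n a_n|p_n(s)|^2.
\]
Hence $\Theta=E_*/E$ is inner, and $\Hd^2\ominus\Theta\Hd^2$ has reproducing kernel $\sum h_n(s)\overline{h_n(t)}$, where $h_n=\sqrt{a_n}\,p_n/E$. So the $h_n$ belong to this space and form a Parseval frame for it. The process with transfer function $1/E$ is therefore smooth, and it is in $\Cinf$.

This process determines its parameters. We have $f(0)=1/(\pi\gamma)$, so it is enough to show that the $h_n$ are orthonormal. Form $E_N$ like $E$, with the even and the odd one of $p_N,p_{N+1}$ in place of $A$ and $B$. By the same argument the functions $\sqrt{a_n}\,p_n/E_N$, $n\le N$, form a Parseval frame. Being linearly independent, they are orthonormal. In particular each moment of $|E_N(ix)|^{-2}$ is constant for large $N$. These densities converge locally uniformly to $|E(ix)|^{-2}$, because $1/E\in\Hd^2$ excludes zeros of $E$ on the axis. The higher moments control the tails, so orthonormality passes to the limit.

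Finally, the equations for $dV_n$ restate \eqref{rec}. Also by \eqref{rec},
\[
\Big\|\frac{E_{2n}-E}{sE}\Big\|^2\le C\sum_{j>2n}a_j\longrightarrow0.
\]
Multiplying by $e^{ts}-1$, which is bounded on the axis, gives the equation at infinity.
\end{proof}

\section{The case $d=m$}

\begin{proof}[Proof of Theorem \ref{two}]
Write transfer functions as rows. Then $J$ is the closure of the functions $qG$, with $q$ a polynomial row. Since $W$ is the innovation, $G$ is outer. So $G(1)$ is invertible and $\log|\det G(ix)|/(1+x^2)$ is integrable.

A closed subspace is invariant under the left shifts exactly when it is invariant under their resolvent at $1$, which is
\[
(Rh)(s)=\frac{h(1)-h(s)}{s-1}.
\]
Now $R(qG)=(Rq)G+q(1)RG$. So $Y\in\Cinf$ exactly when $Q_kG\to RG$ in $L^2$ for some matrix polynomials $Q_k$, that is, when
\begin{equation}\label{Q}
\frac{(I+(s-1)Q_k)G-G(1)}{s-1}\longrightarrow0 .
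\end{equation}
If \eqref{Q} holds, then $P_k=G(1)^{-1}(I+(s-1)Q_k)$ satisfies \eqref{crit}. If \eqref{crit} holds, then $(P_kG-I)/(1+s)\to0$ in $\Hd^2$, so $P_k(1)\to G(1)^{-1}$. Writing $P_k(1)^{-1}P_k=I+(s-1)Q_k$ gives \eqref{Q}.

Let $\lambda(x)$ be the least eigenvalue of $G(ix)G(ix)^*$. We have $\lambda\ge|\det G|^2\|G\|^{2-2d}$, so \eqref{riesz} applies to $w=\lambda/(1+x^2)$. The $P_k$ are a Cauchy sequence in $L^2(w)$. They therefore converge locally uniformly to an entire function $E$ of zero type, and $EG=I$. In the same way, if $q_kG\to h$ in $J$, then $q_k$ converges to an entire row $q$, and $h=qE^{-1}$ is meromorphic.
\end{proof}

\section{General $d>m$}

Conditions (a) and (b) of Theorem \ref{three} are necessary, since the shifts of the $v_i$ span $H$ and the $D^nv_i$ lie in $J_1$. From now on we assume them.

The idea is as follows. Suppose that $d$ smooth observables satisfy an exact relation $\sum p_i(D)v_i=0$, with coprime polynomials $p_i$. Then an arbitrarily small change of the $v_i$ turns the right side into a nonzero multiple of any smooth observable we like. The work lies in showing that the $d$-tuples which satisfy such a relation are dense.

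The Markov property gives the orthogonal decomposition
\[
H=K^-\oplus J\oplus K^+,\qquad H^\pm=J\oplus K^\pm .
\]
We have $U_tK^+\subset K^+$ for $t\ge0$, and $\bigcap_tU_tK^+=\{0\}$. By the Wold decomposition (see \cite{LP}), $K^+$ consists of the Wiener integrals over $(0,\infty)$ of a Brownian motion $W^+$ whose increments are shifted by $U_t$. Its dimension $r_+$ is at most $m$, and may be zero. Likewise $K^-$ consists of the Wiener integrals over $(-\infty,0)$ of a Brownian motion $W^-$ of dimension $r_-\le m$.

In the spectral representation, elements of $H$ are vector functions of $x\in\R$, and $D$ is multiplication by $s=ix$. By ergodicity a nonzero polynomial vanishes only on a null set. The measurable vector functions thus form a vector space over the field $\R(s)$ of rational functions. The \emph{rank} of a subset of $H$ is the dimension of its span over this field. Multiplication by a matrix function does not increase rank. A square integrable $\R(s)$-combination of elements of $H$ is again in $H$, as one sees by truncating to symmetric sets on which the coefficients are bounded.

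\subsection{Smooth observables}

We use the elementary fact that a dense linear subspace has dense intersection with each closed subspace of finite codimension. The last part of the next lemma follows Schm\"udgen \cite{Sch}.

\begin{lemma}\label{smooth}
\begin{enumerate}
\item If $v_i\in J$, the $q_i$ are real polynomials, and $u=\sum q_i(s)v_i$ is square integrable, then $u\in J$.
\item $(1-D)^N$ maps $J_N$ isometrically onto a closed subspace $F_N$ of finite codimension in $J$.
\item $J_\infty$ is dense in $J_N$ for every $N\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y=\int\psi\cdot dW^+$, with $\psi$ smooth and compactly supported in $(0,\infty)$. Such $y$ are dense in $K^+$, and all their derivatives lie in $K^+$. Hence $\langle u,y\rangle=\sum\langle v_i,q_i(-D)y\rangle=0$. The same holds for $K^-$, which proves 1.

By 1, $F_N$ consists of those $w\in J$ for which $v=(1-D)^{-N}w$ is in $J$. For any $w\in J$ we have $v\in H^+$, because $(1-D)^{-1}=\int_0^\infty e^{-t}U_t\,dt$. So $v\in J$ exactly when its projection $\int_0^\infty\kappa\cdot dW^+$ on $K^+$ vanishes. For $y$ as above,
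\[
\langle v,(1+D)^Ny\rangle=\langle w,y\rangle=0 .
\]
This says that $(1+d/du)^N\kappa=0$ on $(0,\infty)$. Thus $F_N$ is the kernel of a bounded map into a space of dimension $Nr_+$, which proves 2.

By (b) and 2, the space $J_1\cap F_N=(1-D)^NJ_{N+1}$ is dense in $F_N$. So $J_{N+1}$ is dense in $J_N$. Given $u_N\in J_N$, choose successively $u_{n+1}\in J_{n+1}$ with $\|u_{n+1}-u_n\|_n<\epsilon2^{-n}$. The norms increase with $n$. Hence the sequence converges to an element of $J_\infty$ within $2\epsilon$ of $u_N$ in $J_N$.
\end{proof}

\subsection{Families of small rank}

Any $m+1$ elements of $H$ satisfy a linear relation with measurable coefficients. We need rational coefficients, and we must obtain them without leaving $J$.

In this subsection we pass to the unit disc, by the substitution $z=(1-s)/(1+s)$ and the usual unitary map of Hardy spaces. This preserves real functions, rational functions and rank. A closed subspace $F\subset\Hd^2_m$ is \emph{nearly invariant} if $h\in F$ and $h(0)=0$ imply $h/z\in F$. We quote two theorems.

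\begin{itemize}
\item (Chalendar, Chevrot and Partington \cite{CCP}.) Let $F\ne\{0\}$ be nearly invariant. Let the $n\le m$ columns of $\Phi$ be an orthonormal basis of $F\ominus(F\cap z\Hd^2_m)$. Then multiplication by $\Phi$ is an isometry onto $F$ from a backward shift invariant subspace of $\Hd^2_n$.
\item (Douglas and Rudin \cite{DR}.) The functions $\bar bh$, with $b$ inner and $h\in\Hd^\infty$, are norm dense in $L^\infty$ of the circle.
\end{itemize}

The next proof uses a multiplier of the kind introduced by Crofoot \cite{Cro}, and Rudin's averaging proof of Frostman's theorem \cite{Rud}.

\begin{lemma}\label{frost}
Let $F\subset\Hd^2_m$ be nearly invariant and stable under conjugation. Then the space of its real elements has a dense subspace of rank at most $m$.
\end{lemma}

\begin{proof}
Apply the first quoted theorem with $\Phi$ real. We may then assume that $F=\Hd^2_n\ominus\Theta\Hd^2_r$, with $r\le n\le m$ and $\Theta$ real and inner. If $r=0$, take the rational functions in $F$. Otherwise let $\Pi$ be the $r\times n$ matrix which selects the first $r$ coordinates. For $0<\epsilon<1/2$ put
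\[
\Theta_\epsilon=\Theta-\epsilon\Pi^T,\qquad M=I-\epsilon\Theta\Pi,\qquad
L=\Hd^2_n\ominus\Theta_\epsilon\Hd^2_r .
\]
Both $M$ and $M^{-1}$ are bounded and analytic, and $\Theta^*M=\Theta_\epsilon^*$ on the circle. Hence $F=ML$. The real rational vectors have rank $n$. So it is enough to find one $\epsilon$ for which the rational elements of $L$ are dense in $L$.

Let $\Delta_\epsilon=\det(\Pi\Theta_\epsilon)=\det(\Pi\Theta-\epsilon I)$, and let $\ell_\rho(\epsilon)$ be the mean of $\log|\Delta_\epsilon|$ on $|z|=\rho$. As $\rho\uparrow1$, it increases to a limit which is at most $\ell_1(\epsilon)$. For $\Delta_\epsilon\not\equiv0$, equality means that $\Delta_\epsilon$ has no singular inner factor. Now
\[
T\longmapsto\int_0^{1/2}\log|\det(T-\epsilon I)|\,d\epsilon
\]
is the sum over the eigenvalues of $T$ of a continuous function. So it is continuous and bounded on the $r\times r$ contractions. By Fubini's theorem and bounded convergence, $\int\ell_\rho\,d\epsilon$ tends to the finite number $\int\ell_1\,d\epsilon$. Thus for almost every $\epsilon$, $\Delta_\epsilon$ is a Blaschke product times an outer function. Fix such an $\epsilon$.

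Let $h\in\Hd^2_n$ be orthogonal to the rational elements of $L$. Fix $z_0$ in the disc and $j\ge1$. Any linear functional of the first $j$ Taylor coefficients at $z_0$ is the inner product with a rational function. If the functional annihilates $\Theta_\epsilon\Hd^2_r$, that function is in $L$, so the functional annihilates $h$. By linear algebra there is $\alpha_j\in\Hd^2_r$ with
\[
h-\Theta_\epsilon\alpha_j=O((z-z_0)^j).
\]
Consider the meromorphic function $\alpha=(\Pi\Theta_\epsilon)^{-1}\Pi h$. If $\Delta_\epsilon$ has order $c$ at $z_0$, then $\alpha-\alpha_j=O((z-z_0)^{j-c})$. Since $j$ and $z_0$ are arbitrary, $\alpha$ is holomorphic and $h=\Theta_\epsilon\alpha$.

We have $\Delta_\epsilon\alpha\in\Hd^2_r$, and $\Delta_\epsilon$ has no singular factor. So $\alpha$ is in the Smirnov class. On the circle $|\alpha|\le2|h|$, and therefore $\alpha\in\Hd^2_r$. Thus $h$ is orthogonal to all of $L$.
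\end{proof}

Put $k=m$ if the spectrum is absolutely continuous, and $k=2m$ otherwise.

\begin{lemma}\label{rank}
For each $N\ge0$, every finite family in $J_N$ can be approximated, as closely as we wish in $\|\cdot\|_N$, by a family in $J_N$ of rank at most $k$.
\end{lemma}

\begin{proof}
First let $N=0$, and let the spectrum be absolutely continuous. Let $H_0$ be the orthogonal complement of all the increments of $W^+$. Its multiplicity is at most $m-r_+$, so it embeds as a shift invariant subspace of $L^2(\R;\R^{m-r_+})$. Adjoin its orthogonal complement there to $H$, $H^-$ and $J$. This does no harm, because projecting back does not increase rank. On the circle we now have
\[
H=L^2_m,\qquad H^-=\Hd^2_{r_+}\oplus L^2_{m-r_+},\qquad
K^-=\Psi\Hd^2_{r_-},\qquad J=H^-\ominus K^- .
\]
Here $\Psi$ is a measurable matrix function with isometric values, whose first $r_+$ rows are in $\Hd^\infty$.

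Apply the theorem of Douglas and Rudin to the remaining entries, and take a common denominator. We get a scalar inner function $b$ and a matrix function $\Psi'$, with $\|\Psi-\Psi'\|_\infty\le1/2$, whose columns lie in $\Hd^2_{r_+}\oplus\bar b\,\Hd^2_{m-r_+}$. Replacing $b(z)$ by $b(z)\overline{b(\bar z)}$, we may take $b$ real. The spaces
\[
S_n=\Hd^2_{r_+}\oplus\bar z^n\bar b\,\Hd^2_{m-r_+},\qquad n\ge0,
\]
increase, and their union is dense in $H^-$.

We claim that $\bigcup_n(S_n\cap J)$ is dense in $J$. Let $v\in J$, and take $v'\in S_n$ close to $v$. Let $P_+$ be the projection on $\Hd^2_{r_-}$, so that $P_+\Psi^*v=0$. The operator $\alpha\mapsto P_+\Psi^*\Psi'\alpha$ on $\Hd^2_{r_-}$ is within $1/2$ of the identity. Hence there is $\alpha$ with
\[
P_+\Psi^*\Psi'\alpha=P_+\Psi^*v',\qquad\|\alpha\|\le2\|v-v'\|.
\]
Then $v'-\Psi'\alpha$ lies in $S_n$, is orthogonal to $K^-$, and is within $4\|v-v'\|$ of $v$. This proves the claim.

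Multiplying the last $m-r_+$ coordinates by $z^nb$ identifies $S_n$ with $\Hd^2_m$. It carries $S_n\cap J$ to a nearly invariant subspace, since $h\perp K^-$ implies $h/z\perp K^-$. Lemma \ref{frost} now gives the required approximation.

For a general spectrum, split $H$ into its absolutely continuous and singular parts $H_a$ and $H_s$. Both $K^\pm$ lie in $H_a$, so $J=(J\cap H_a)\oplus H_s$. The argument above applies to $J\cap H_a$. The space $H_s$ is generated by the shifts of $m$ elements $h_i$. So the functions $z^nh_i$, $n\in\mathbb Z$, span a dense subspace of it of rank at most $m$. Adding the two approximations gives rank at most $2m$.

Finally let $N\ge1$. Since $(1-D)^N$ preserves rank, Lemma \ref{smooth} reduces us to approximating a family $(w_i)$ within $F_N$. Let $(y_j)$ be an orthonormal basis of the finite dimensional space $J\ominus F_N$. Approximate the $w_i$ and $y_j$ together by a family $w_i',y_j'$ in $J$ of rank at most $k$. The matrix $\langle y_j',y_l\rangle$ is close to the identity, and the numbers $\langle w_i',y_l\rangle$ are small. So subtracting a small real combination of the $y_j'$ moves each $w_i'$ into $F_N$. This does not increase the rank.
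\end{proof}

\subsection{Proof of Theorem \ref{three}}

Let $d>k$. Fix $v\in J_\infty^d$, $w\in J_\infty$ and $N\ge0$. We shall find $v''\in J_\infty^d$, arbitrarily close to $v$ in $\|\cdot\|_N$, such that $w$ is a finite linear combination of the $D^nv_i''$.

By Lemma \ref{rank} there is a column $v'\in J_N^d$, close to $v$, of rank less than $d$. So $pv'=0$ for a nonzero polynomial row $p\in\R[s]^d$. Since we work over a field, we may divide $p$ by the greatest common divisor of its entries. Then $pa=1$ for some polynomial column $a$.

We must make $v'$ smooth without losing this relation. The polynomial columns annihilated by $p$ form a free $\R[s]$-module on $d-1$ generators. Choose a basis $b_1,\ldots,b_{d-1}$ whose degrees $n_j$ have the least possible sum. (This is a minimal basis in the sense of Forney \cite{For}.) The leading coefficient vectors of the $b_j$ are linearly independent. Otherwise a dependence among them would let us lower the degree of the highest $b_j$ involved.

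Let $\mathsf B$ be the matrix with columns $b_j$. The columns of $I-ap$ are annihilated by $p$, so $I=ap+\mathsf B\mathsf C$ for a polynomial matrix $\mathsf C$. It follows that $\mathsf B(s)$ has rank $d-1$ at every $s$, and that
\[
v'=\mathsf Bu,\qquad u=\mathsf Cv'.
\]
The matrix with columns $b_j(ix)/(1-ix)^{n_j}$ has full column rank at every real $x$ and in the limit $|x|\to\infty$. It is therefore uniformly bounded below, and
\[
\sum_j(1+x^2)^{n_j}|u_j(x)|^2\le C\sum_i|v_i'(x)|^2 .
\]
So $u_j\in\operatorname{dom}D^{N+n_j}$. By part 1 of Lemma \ref{smooth}, $u_j\in J_{N+n_j}$. By part 3 we can choose $u_j'\in J_\infty$ close to $u_j$ in $\|\cdot\|_{N+n_j}$. For small $\epsilon>0$ put
\[
v''=\mathsf B(D)u'+\epsilon\,a(D)w .
\]
Part 1 shows that $D$ maps $J_\infty$ into itself. So $v''$ is in $J_\infty^d$, and it is close to $v$ in $\|\cdot\|_N$. Moreover
\[
p(D)v''=\epsilon w,
\]
as required.

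The Fr\'echet space $J_\infty$ is separable. Let $(w_j)$ be a dense sequence in it, and put
\[
O_{j,n}=\{v\in J_\infty^d:\ \|p(D)v-w_j\|_n<1/n\text{ for some polynomial row }p\}.
\]
These sets are open, and we have just shown that they are dense. By Baire's theorem their intersection is a dense $G_\delta$. For $v$ in it, the span of the $D^nv_i$ is dense in $J_\infty$, and hence in $J$ by Lemma \ref{smooth}.\qed

\subsection{Examples and sharpness}\label{ex}

\emph{The meaning of (b).} Let $X$ be purely nondeterministic, with $m<\infty$. The observables whose kernel $\phi$ has a square integrable derivative on $(0,\infty)$ are dense in $J$, since they form the domain of the generator of the left shifts. Such an observable has an It\^o differential with noise term $\phi(0+)\cdot dW$, and it is in $J_1$ when $\phi(0+)=0$. So (b) holds exactly when every nonzero functional of the form $\phi\mapsto c\cdot\phi(0+)$ is unbounded.

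By mollifying in time, (b) also holds whenever the state is a segment $(\xi(t-u))_{0\le u\le\tau}$, $\tau>0$, of a path. Thus the stationary segment process of any stable linear delay equation driven by $m$ Brownian motions is the derivative process of $m+1$ observables.

\medskip\noindent
\emph{The number $m+1$ is sharp.} Let $X(t)=(W(t)-W(t-u))_{0\le u\le1}$, with $W$ a Brownian motion in $\R^m$. Then $J=L^2([0,1];\R^m)$, and $J_\infty$ consists of the smooth kernels supported in $[0,1]$. Theorem \ref{three} gives $Y\in\Cinf$ in $\R^{m+1}$ with this derivative process. Its values for $t\le0$ are independent of those for $t\ge1$.

Suppose that $m$ observables sufficed. Their transfer matrix $G$ would be entire, and by Theorem \ref{two} its inverse would be entire of zero type. Then $\det G^{-1}$, having no zeros, would be constant. But $G(s)\to0$ as $s\to+\infty$.

\medskip\noindent
\emph{Singular spectrum can require $2m$.} Let $\sigma$ be a symmetric, singular probability measure with compact support and no atoms. Adjoin to the last example an independent process whose state is its whole history, and whose complexified Hilbert space is $L^2(\sigma;\C^m)$. The result is ergodic and Markov, and it satisfies (b). Its multiplicity is still $m$, because the two spectra are mutually singular. The map
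\[
(\phi,h)\longmapsto\Big(\int_0^1e^{-ixu}\phi(u)\,du,\ h(x)\Big)
\]
from the complexification of $J$ to $L^2(\sigma;\C^{2m})$ is bounded, and it turns $D$ into multiplication by $ix$. Its range is dense, since the Fourier transform of a nonzero measure with compact support cannot vanish on an interval. If the $D^nv_i$ span $J$, the images of the $v_i$ must therefore span $\C^{2m}$ at $\sigma$-almost every $x$. So $d\ge2m$.

\medskip\noindent
\emph{A prescribed first coordinate.} Let $Y_1$ be any smooth, purely nondeterministic scalar process, with transfer function $G$. Take $J$ to be its entire past, $\Hd^2$. For each $N$ the function $(1+s)^NG$ is outer. Hence the variables
\[
v=q(D)(1+D)^{-n}Y_1(0),\qquad q\in\R[s],\quad n\ge0,
\]
are dense in $J_\infty$. For $w\in J_\infty$, the nearby variable $v'=v+\epsilon(1+D)^{-n}w$ is in $J_\infty$ and satisfies
\[
(1+D)^nv'-q(D)Y_1(0)=\epsilon w .
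\]
Baire's theorem, used as above, gives $Y_2$ such that the derivatives of $(Y_1,Y_2)$ at $0$ span exactly the past of $Y_1$. This pair is in $\Cinf$. Its derivatives at one instant determine its whole past, yet they are independent of the future innovations.

\bigskip\noindent
\textbf{Generalizations}

\medskip
The proof of Theorem \ref{three} gives density in $J_\infty$, so the $D^nv_i$ span a core for $D$ on $J_1$. Orthonormalizing them in order of $n$ exhibits this operator as the closure of a block tridiagonal matrix, with blocks of size at most $d$. For example, $d/du$ on $[0,1]$ with zero boundary values is such a matrix with $d=2$.

The same example has a consequence which does not involve Gaussian laws. There are two smooth kernels supported in $[0,1]$ whose derivatives span $L^2[0,1]$. Any locally square integrable path is therefore determined on $[t-1,t]$ by the derivatives at $t$ of its two moving averages.

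Some questions remain. We do not know whether $2m+1$ can be replaced by $2m$ in the presence of singular spectrum. Also, for $d>m$ our coordinates come from a category argument, and we have no effective test of whether a given $Y$ is in $\Cinf$.

\end{document}
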